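\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[comma,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{hyp}{Hypothesis}[section]
\numberwithin{equation}{section}

\newcommand{\dF}{\mathbb{F}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
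\newcommand{\wto}{\rightsquigarrow}
\newcommand{\Jto}{\stackrel{\cJ_1}{\rightsquigarrow}}
\newcommand{\Cto}{\stackrel{\cC}{\rightsquigarrow}}
\newcommand{\Pto}{\stackrel{Pr}{\rightsquigarrow}}
\newcommand{\nt}{{\lfloor nt\rfloor}}

\begin{document}

\title[Martingales with discontinuous compensators]
{Limit theorems for martingales with discontinuous compensators: necessary and sufficient conditions for rigid clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider real-valued locally square integrable martingales $M_n$ whose compensators $A_n$ converge in law, in Skorohod's $\cJ_1$-topology, to a clock $A$ that may jump. We give three conditions that are necessary for $(M_n,A_n)$ to converge to $(W\circ A,A)$, with $W$ a Brownian motion independent of $A$. We then determine exactly the clocks for which these conditions are also sufficient, and call them rigid. They include all clocks with independent increments, all step clocks, and all continuous unbounded clocks whose inverse has independent increments. No moment of $A$ is needed, and the results extend to limits with non-Gaussian jumps. This corrects and extends a theorem of R\'emillard and Vaillancourt.
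\end{abstract}

\maketitle

\section{Introduction}

Let $M_n$ be real-valued locally square integrable martingales. Suppose that their compensators $A_n=\br{M_n}$ converge in law, in the $\cJ_1$-topology, to a process $A$, which we call the clock. When does $(M_n,A_n)$ converge to $(W\circ A,A)$, with $W$ a Brownian motion independent of $A$? \citet[Theorem 2.3]{RV3} assert that it does under certain moment and regularity conditions, provided $A$ or its inverse has independent increments. We shall see that their conditions force $A$ to be continuous, and that even then they do not imply the conclusion. Our purpose is to replace them by exact conditions that allow $A$ to jump.

We use three conditions: a Lindeberg condition away from the jumps of the clock, a condition on the law of the jumps of $M_n$ at the jumps of the clock, and the requirement that $M_n$ does not anticipate the clock. They are necessary whatever $A$ is. They are sufficient when the filtration of $A$ has a property that we call rigidity (Theorem \ref{thm:main}), and they are insufficient for every clock that is not rigid (Theorem \ref{thm:sharp}). For a class of non-rigid clocks, including those driven by a Brownian motion, one more condition restores the equivalence when the driving martingale can itself be approximated by martingales (Theorem \ref{thm:orth}).

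For deterministic clocks, necessary and sufficient conditions in the continuous case go back to \citet{LS81}, and sufficient conditions without negligibility of the jumps to \citet{LS84}. Random clocks are usually treated by stable convergence, which asks for convergence in probability of the characteristics on a common space; see \citet{HH80}, \citet{J97,J02} and, most recently, \citet{B26}. In the last paper the limit martingale may jump but the limit of the compensators is continuous, a situation complementary to ours. Results under convergence in law are given by \citet{Y11} and \citet{RV1} for continuous limits, and by \citet{RV2} in a weaker topology. Our way of identifying the limit, through preservation of martingales and orthogonality, comes from \citet{J97,J02} and from the theory of Ocone martingales \citep{VY00}. The new points are the necessary and sufficient conditions for random discontinuous clocks under convergence in law, and the description of the clocks for which no orthogonality assumption is needed.

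The results are stated in Section \ref{sec:main} and applied to arrays in Section \ref{sec:arrays}. Appendix \ref{app:rigid} deals with rigid clocks, Appendix \ref{app:cont} with some functionals on the Skorohod space, and Appendix \ref{app:tight} with tightness. Appendix \ref{app:proofs} contains the proofs of the main results.

\section{Main results}\label{sec:main}

We follow the terminology of \citet{JS}. The space $D(\dR^k)$ of c\`adl\`ag paths on $[0,\infty)$ carries the $\cJ_1$-topology, and $D=D(\dR)$. The arrow $\wto$ denotes convergence in law, decorated with $\cJ_1$ or $\cC$ (locally uniform) to indicate the topology, and $\Pto$ denotes convergence in probability. We put $J_t(x)=\sup_{r\le t}|\Delta x(r)|$. Processes with independent increments are c\`adl\`ag and start at $0$.

Each $M_n$ is a locally square integrable martingale with $M_n(0)=0$, for its own filtration $\dF_n=(\cF_{n,t})$ satisfying the usual conditions. We write $A_n=\br{M_n}$, and $\nu_n$ for the compensator of the jump measure of $M_n$. The continuous part of a non-decreasing process $A$ is $A^c=A-\sum_{r\le\cdot}\Delta A(r)$.

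\subsection{Three counterexamples}\label{ssec:counter}

Let $\tau_n(s)=\inf\{t: A_n(t)>s\}$, define $\tau$ from $A$ in the same way, and put $W_n=M_n\circ\tau_n$. Hypothesis 2.1 of \citet{RV3}, called (RV) below, consists of the following requirements.
\begin{itemize}
\item $A_n$ and $A$ are unbounded, $A_n\Jto A$, and $EA_n(t)\to EA(t)<\infty$.
\item $E\{A_n\circ\tau_n\circ A_n(t)-A_n(t)\}\to0$ and $E\{A_n\circ\tau_n(s)\}\to s$.
\item Either $A$ or $\tau$ has independent increments and no fixed discontinuity. In the second case, $\tau_n(0)=0$ or the finite dimensional distributions of $\tau_n$ converge to those of $\tau$.
\end{itemize}
The conclusion of their Theorem 2.3 is that $(M_n,A_n,W_n)\Jto(W\circ A,A,W)$, with $W$ a Brownian motion independent of $A$.

\begin{rem}\label{rem:cont}
Under (RV), the clock is continuous. Indeed, $A_n\circ\tau_n(s)\ge s$, so $A_n\circ\tau_n(s)\to s$ in $L^1$. By monotonicity the convergence is locally uniform in probability. If $A_n$ jumps at $r$ and $s=A_n(r-)$, then $\Delta A_n(r)=A_n\circ\tau_n(s)-s$. Hence $J_t(A_n)\Pto0$ for every $t$.
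\end{rem}

The first two examples show that (RV) lacks two different ingredients.

\begin{exmp}\label{ex:poisson}
Let $\Pi$ be a standard Poisson process and $M_n(t)=c_n\{\Pi(t/c_n^2)-t/c_n^2\}$. Then $A_n(t)=\tau_n(t)=t$, and (RV) holds. For $c_n=1$, $M_n$ is a compensated Poisson process. For $c_n\to\infty$ we have $J_t(M_n)\Pto0$, but $M_n\Cto0$.
\end{exmp}

\begin{exmp}\label{ex:anticipate}
Let $W$ be a Brownian motion. Let $\Pi$ be a Poisson process which is independent of $W$ on $[0,1]$, and whose increments after time $1$ are a measurable function of $W(1)$. Then $W$ is a Brownian motion for the filtration of $(W,\Pi)$. The inverse $A$ of $\tau(s)=s+\Pi(s)$ is a continuous family of stopping times with $A(t)\le t$. The continuous martingales $M_n=W\circ A$ satisfy (RV), but $W_n=W$ is not independent of $A_n=A$.
\end{exmp}

The third example explains why we keep the assumption that $A_n$ converges in the $\cJ_1$-topology. It relies on the known convergence of continuous clocks to hitting times; see for instance \citet{AAS26}.

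\begin{exmp}\label{ex:fdd}
Let $A_n$ be the inverse of $s\mapsto s/n+\max_{r\le s}\{W(r)+r\}$. Then $M_n=W\circ A_n$ is a continuous martingale with compensator $A_n$. For each $t$, $A_n(t)$ converges almost surely to $A(t)=\inf\{s:W(s)+s>t\}$, and $M_n(t)\to t-A(t)$. The clock is a subordinator and the limit of $M_n$ does not anticipate it. Nevertheless this limit is a function of the clock.
\end{exmp}

\subsection{Hypotheses and main results}

It is useful to let the clock be accompanied by an \emph{environment}, such as a noise that drives it. Let $A$ be a non-decreasing c\`adl\`ag process with $A(0)=0$, and let $\dT\subset(0,\infty)$ be a countable dense set containing no fixed time of discontinuity of $A$. Let $Y=(Y(t))_{t\in\dT}$ take values in a Polish space $S$, and let $Y_n=(Y_n(t))_{t\in\dT}$ be $S$-valued and $\dF_n$-adapted. Our standing assumption is
\begin{equation}\label{eq:standing}
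X_n:=(A_n,Y_n)\wto X:=(A,Y)\quad\text{in } D\times S^{\dT}.
\end{equation}
When $S$ is a single point we say that there is no environment; then \eqref{eq:standing} means $A_n\Jto A$. Let $\dG=(\cG_t)$ be the usual augmentation of the filtration generated by $X$.

Fix a probability $\mu$ on $\dR$ with mean $0$ and variance $1$. Let $(\theta_j)$ be an enumeration of the jump times of $A$ by $\dG$-stopping times. Take a Brownian motion $W$ and iid variables $\eta_j$ of law $\mu$, with $X$, $W$ and $(\eta_j)$ independent, and set
\begin{equation}\label{eq:Mmu}
M^\mu(t)=W\circ A^c(t)+\sum_{j:\,\theta_j\le t}\eta_j\sqrt{\Delta A(\theta_j)}.
\end{equation}
Given $X$, the series converges locally uniformly in $L^2$, in any order, and $M^\mu$ has centered independent increments and variance function $A$. \emph{If $\mu=N(0,1)$, then $(M^\mu,X)$ has the law of $(W\circ A,X)$.} The convergence we wish to characterize is
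\begin{equation}\label{eq:clt}
\bigl((M_n,A_n),Y_n\bigr)\wto\bigl((M^\mu,A),Y\bigr)\quad\text{in } D(\dR^2)\times S^{\dT}.
\end{equation}

For $s\in\dT$, let $\Psi_s$ be the set of functionals $\psi(m,x)$, with $|\psi|\le1$, that are continuous functions of the values of $(m,x)$ at finitely many times in $\dT\cap(0,s]$. Put $\zeta_n(r)=\Delta M_n(r)/\sqrt{\Delta A_n(r)}$ when $\Delta A_n(r)>0$, and
\[
L_n(t,\ve,\delta)=\int_0^t\!\!\int x^2\,\I\{|x|>\ve\}\,\I\{\Delta A_n(r)\le\delta\}\,\nu_n(dr,dx).
\]

\begin{hyp}\label{hyp:main}
The following three conditions are satisfied.
\begin{enumerate}
\item[(L)] For all $t,\ve,\gamma>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\{L_n(t,\ve,\delta)>\gamma\}=0.
\]
\item[(J)] For all $s<t$ in $\dT$, $\psi\in\Psi_s$, continuous $g$ with compact support in $(0,\infty)^2$, and bounded continuous $f$ with $\int f\,d\mu=0$,
\[
E\Bigl[\psi(M_n,X_n)\sum_{s<r\le t}g\{\Delta A_n(r),A_n(r)\}\,f\{\zeta_n(r)\}\Bigr]\to0 .
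\]
\item[(N)] For all $s\in\dT$, $\psi\in\Psi_s$ and bounded continuous $\phi$ on $D\times S^\dT$,
\[
\limsup_{n\to\infty}\bigl|E[\phi(X_n)\psi(M_n,X_n)]\bigr|\le E\bigl|E[\phi(X)\mid\cG_s]\bigr| .
\]
\end{enumerate}
\end{hyp}

Condition (N) says that, asymptotically, the past of $(M_n,X_n)$ predicts $X_n$ no better than $\cG_s$ predicts $X$. In the limit it becomes hypothesis (H) of \citet{BY78}. If $A$ is continuous, then (J) is automatic and (L) is the usual conditional Lindeberg condition
\begin{equation}\label{eq:lind}
L_n(t,\ve,\infty)\Pto0\quad\text{for all }t,\ve>0.
\end{equation}

A \emph{jump time} of $A$ will mean a $\dG$-stopping time $T$ with $\Delta A(T)>0$ on $\{T<\infty\}$. Jumps at infinity are set equal to $0$.

\begin{defn}\label{def:rigid}
We say that $X$ is \emph{rigid} if:
\begin{enumerate}
\item[(R1)] every continuous $\dG$-local martingale $N$ such that $d\br{N}\ll dA$ almost surely is constant in time;
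\item[(R2)] $\cG_T=\cG_{T-}\vee\sigma\{\Delta A(T)\}$ for every jump time $T$ of $A$.
\end{enumerate}
When there is no environment, we say that $A$ is rigid.
\end{defn}

Rigidity is a property of the law of $X$. Our two main results are proved in Appendices \ref{pf:main} and \ref{pf:sharp}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] The convergence \eqref{eq:clt} implies Hypothesis \ref{hyp:main}.
\item[(b)] If $X$ is rigid, Hypothesis \ref{hyp:main} implies \eqref{eq:clt}.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:sharp}
Suppose that $X$ is not rigid. For every $\mu$ as above, there is a sequence $(M_n,Y_n)$ satisfying \eqref{eq:standing} and Hypothesis \ref{hyp:main} for which \eqref{eq:clt} fails.
\end{thm}

The next proposition, proved in Appendix \ref{app:rigid}, supplies rigid clocks. Recall that $\dG$ has the representation property relative to a semimartingale $Z$ if every local martingale started at $0$ is the sum of an integral with respect to the continuous martingale part $Z^{\rm cm}$ of $Z$ and an integral with respect to the compensated jump measure of $Z$.

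\begin{prop}\label{prop:rigid}
In each of the following cases, $X$ is rigid.
\begin{enumerate}
\item[(a)] $\cG_0=\cG_\infty$.
\item[(b)] $\dG$ has the representation property relative to an $\dR^k$-valued semimartingale $Z$, the measures $d\,{\rm tr}\br{Z^{\rm cm}}$ and $dA$ are almost surely mutually singular, and $\Delta Z(T)$ is $\cG_{T-}\vee\sigma\{\Delta A(T)\}$-measurable for every jump time $T$ of $A$.
\item[(c)] There is no environment, and $A$ either has independent increments or is a step process (piecewise constant, with finitely many jumps in bounded time).
\item[(d)] There is no environment, $A$ is continuous and unbounded, and $\tau$ has independent increments.
\end{enumerate}
\end{prop}

Case (c) allows fixed discontinuities and infinite means, and the law of the step process is arbitrary. Case (b) covers Brownian local time, with the Brownian motion as environment. It also covers every continuous clock adapted to a non-explosive counting process or to a L\'evy process without Gaussian part, with that process as environment. On the other hand, $\int_0^te^{B(r)}dr$ violates (R1) when $B$ is a Brownian motion, and $\I\{t\ge1\}+\beta\,(t-1)^+$ violates (R2) when $\beta$ is uniform on $\{0,1\}$.

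We can now say exactly when the conclusion of \citet[Theorem 2.3]{RV3} is true. The proof is in Appendix \ref{pf:RV}.

\begin{cor}\label{cor:RV}
Assume (RV), with no environment. Then $A$ is continuous and rigid. The convergence $(M_n,A_n,W_n)\Cto(W\circ A,A,W)$, with $W$ a Brownian motion independent of $A$, holds if and only if \eqref{eq:lind} and (N) hold.
\end{cor}

When (R1) fails, one can add an orthogonality condition, as \citet{J97} and \citet{RV1} do for continuous clocks. The following result is proved in Appendix \ref{pf:orth}.

\begin{thm}\label{thm:orth}
Assume \eqref{eq:standing} and (R2). Let $B$ be a continuous $\dR^k$-valued $\dG$-local martingale such that every continuous $\dG$-local martingale started at $0$ is a stochastic integral with respect to $B$. Let $B_n$ be locally square integrable $\dF_n$-martingales started at $0$, such that $(X_n,B_n)\wto(X,B)$ and $({\rm tr}\br{B_n}_t)_n$ is tight for each $t$. Then \eqref{eq:clt} holds if and only if Hypothesis \ref{hyp:main} holds and $[M_n,B_n]_t\Pto0$ for all $t$.
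\end{thm}

In practice, (J) and (N) are checked by the following criteria, proved in Appendix \ref{pf:check}. Let $T^\delta_{n,j}$ be the time of the $j$th jump of $A_n$ larger than $\delta$. It is a predictable time.

\begin{prop}\label{prop:check}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] Condition (J) holds if, for all $t,\delta>0$, $j\ge1$ and $f$ as in (J),
\begin{equation}\label{eq:Jpred}
\I\{T^\delta_{n,j}\le t\}\,E\bigl[f\{\zeta_n(T^\delta_{n,j})\}\mid\cF_{n,T^\delta_{n,j}-}\bigr]\Pto0 .
\end{equation}
\item[(b)] Assume (L). Let $(Z_n,Z)$ stand for $(A_n,A)$, or for $(Y_n,Y)$ with $S=\dR^k$. Suppose that $Z$ has independent increments and generates $\dG$. Then (N) holds if and only if
\begin{equation}\label{eq:incr}
{\rm Cov}\bigl(\psi(M_n,X_n),\,e^{iv\cdot\{Z_n(t)-Z_n(s)\}}\bigr)\to0
\end{equation}
for all $v$, all $s<t$ in $\dT$ and all $\psi\in\Psi_s$.
\item[(c)] Condition (N) holds if all processes are defined on one space, $X_n\Pto X$, and $\dG$ and all the $\dF_n$ are contained in a filtration for which every $\dG$-martingale is a martingale.
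\end{enumerate}
\end{prop}

\section{Discrete martingale arrays}\label{sec:arrays}

Let $M_n(t)=\sum_{j\le\nt}d_{n,j}$, where the $d_{n,j}$ are adapted to a filtration $(\cE_{n,j})_{j\ge0}$ and have conditional mean $0$ and finite conditional variance $\sigma_{n,j}^2$ given $\cE_{n,j-1}$. Then $\cF_{n,t}=\cE_{n,\nt}$ and $A_n(t)=\sum_{j\le\nt}\sigma^2_{n,j}$.

\subsection{Earlier work}

The classical route to mixed normal limits assumes that the clock is asymptotically known from the start. This is the effect of the nesting condition in \citet[Corollary 3.1]{HH80}, and \citet{Y11} makes an assumption of this kind directly. Both assume negligible jumps. This route corresponds to the simplest case of rigidity, and it extends to arbitrary clocks.

\begin{cor}\label{cor:nested}
Assume $A_n\Jto A$, (L) and \eqref{eq:Jpred}. Suppose that
\[
E[\phi(A_n)\mid\cF_{n,s}]-\phi(A_n)\Pto0
\]
for all $s>0$ and all bounded continuous $\phi$ on $D$. Then $(M_n,A_n)\Jto(M^\mu,A)$.
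\end{cor}

\begin{proof}
Let $(\phi_k)$ be a sequence of bounded continuous functions separating the points of $D$, and put $Y_n(s)=(E[\phi_k(A_n)\mid\cF_{n,s}])_{k\ge1}$. Then \eqref{eq:standing} holds with $Y(s)=(\phi_k(A))_{k\ge1}$, so that $\cG_0=\cG_\infty$. Thus $X$ is rigid, and (N) holds because its right side is $E|\phi(X)|$. Apply Proposition \ref{prop:check}(a) and Theorem \ref{thm:main}.
\end{proof}

By martingale convergence, the last assumption of the corollary holds if $A_n\Pto A$ in $D$ and $\cE_{n,j}\subset\cE_{n+1,j}$ for all $n,j$.

\subsection{Hypotheses for martingale transforms}

Suppose now that $d_{n,j}=\sigma_{n,j}e_{n,j}$ with $\sigma_{n,j}\ge0$, where $e_{n,j}$ is $\cE_{n,j}$-measurable, has law $\mu$, and is independent of $\cE_{n,j-1}$. The weights may depend on the past in any way. Let $\alpha_n(\cdot)$ be the strong mixing coefficients of the row $(\sigma_{n,j},e_{n,j})_{j\ge1}$.

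\begin{cor}\label{cor:transform}
For such an array, the following hold.
\begin{enumerate}
\item[(a)] If \eqref{eq:standing} holds and $X$ is rigid, then \eqref{eq:clt} is equivalent to (N).
\item[(b)] If $\alpha_n(\lfloor nh\rfloor)\to0$ for every $h>0$, then $A_n\Jto A$ implies $(M_n,A_n)\Jto(M^\mu,A)$.
\end{enumerate}
\end{cor}

\begin{proof}
The left side of \eqref{eq:Jpred} is zero, and
\[
L_n(t,\ve,\delta)\le A_n(t)\int x^2\,\I\{|x|>\ve/\sqrt\delta\}\,\mu(dx).
\]
So (J) and (L) hold, which gives (a). For (b), take no environment. Mixing gives \eqref{eq:incr} with the increment $A_n(t)-A_n(s')$, for any $s'\in\dT\cap(s,t)$. Since $A_n(s')-A_n(s)\wto A(s')-A(s)$, we may let $s'\downarrow s$ and obtain \eqref{eq:incr} for $Z_n=A_n$. In particular $A$ has independent increments, so it is rigid, and Proposition \ref{prop:check}(b) gives (N).
\end{proof}

Thus, when the clock jumps, the limit retains the law of the innovations. This is the reason for allowing a general $\mu$.

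\subsection{An application}

\citet[Example 3.4 and Section 4]{RV3} consider gamma variances and random weights that are independent of Gaussian innovations. In the next example all three are built from a single sequence.

\begin{exmp}
Let $e_0,e_1,\dots$ be iid with law $\mu$, and suppose that their distribution function $F$ is continuous. Let $q_n$ be the quantile function of the ${\rm Gamma}(1/n,1)$ law, and let $Q:\dR\to(0,\infty)$ be continuous. Set $\xi_{n,j}=q_n\{F(e_{j-1})\}$ and
\[
B_n(t)=\frac1{\sqrt n}\sum_{j=1}^{\nt}e_{j-1},\quad
G_n(t)=\sum_{j=1}^{\nt}\xi_{n,j},\quad
M_n(t)=\sum_{j=1}^{\nt}Q\{B_n(j/n)\}\,\xi_{n,j}^{1/2}\,e_j .
\]
The coordinates of the random walk $Y_n=(B_n,G_n)$ converge to a Brownian motion $B$ and a gamma process $G$. Every joint limit is a L\'evy process, so $B$ and $G$ are independent by the L\'evy--It\^o decomposition. By continuous mapping, \eqref{eq:standing} holds with $Y=(B,G)$ and $A=\int_0^\cdot Q^2(B)\,dG$.

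The measure $dA$ is purely atomic and $\Delta Y=(0,\Delta A/Q^2(B))$, so $X$ is rigid by Proposition \ref{prop:rigid}(b). Apart from its first step, which is negligible, $Y_n(t)-Y_n(s)$ is independent of $e_0,\dots,e_{\lfloor ns\rfloor}$. This gives \eqref{eq:incr}, and hence \eqref{eq:clt}.

For Gaussian innovations the limit is $W\circ A$, with $W$ independent of $(B,G)$. If moreover $Q\equiv1$, it is the symmetric variance gamma process. In that case $M_n$ is a function of $A_n$ for every $n$, so the result cannot be obtained by conditioning on the clock.
\end{exmp}

\appendix

\section{Rigid clocks}\label{app:rigid}

\begin{lem}\label{lem:sing}
Under (R1), $d\br N$ and $dA^c$ are almost surely mutually singular for every continuous $\dG$-local martingale $N$.
\end{lem}

\begin{proof}
Let $\beta$ be a predictable version of $dA^c/d(A^c+\br N)$ \citep[Proposition I.3.13]{JS}. The bracket of $\I\{\beta>0\}\cdot N$ is absolutely continuous with respect to $dA$, so it vanishes. Hence $d\br N$ is carried by $\{\beta=0\}$, which is $dA^c$-null.
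\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Case (a) is immediate.

In case (b), a continuous local martingale started at $0$ is an integral with respect to $Z^{\rm cm}$. Its bracket is therefore singular with respect to $dA$, which gives (R1). Let $T$ be a jump time of $A$, let $\Lambda\in\cG_T$, and put $N(t)=P(\Lambda\mid\cG_t)$. The representation of $N$ shows that $\Delta N(T)$ is $\cG_{T-}\vee\sigma\{\Delta Z(T)\}$-measurable. So is $\I_\Lambda=N(T-)+\Delta N(T)$, and (R2) follows.

The filtration generated by a semimartingale with independent increments, or by a step process, has the representation property relative to that process \citep[Theorems III.4.34 and III.4.37]{JS}. So (c) follows from (b) with $Z=A$ and $Z^{\rm cm}=0$.

In case (d), (R2) is void. We first check that $(\cG_{\tau(s)})$ is the augmented natural filtration of $\tau$. Clearly $\tau$ is adapted to it. Since $A$ is continuous, $\tau$ is strictly increasing, so $\cG_{\tau(s)}\subset\cG_{\tau(s')-}$ for $s<s'$. Up to null sets, the latter $\sigma$-field is generated by $\tau(s')$ and $A\{\cdot\wedge\tau(s')\}$. Both are determined by the path of $\tau$ on $[0,s']$, and the claim follows on letting $s'\downarrow s$.

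Now let $N$ be as in (R1). We may assume $N(0)=0$ and, by stopping, that $N$ is bounded. It is constant on each interval where $A$ is constant. Therefore $N\circ\tau$ is a continuous $(\cG_{\tau(s)})$-martingale, and $N=N\circ\tau\circ A$. By the representation property relative to $\tau$, we have $N\circ\tau=0$.
\end{proof}

\section{Some continuous functionals}\label{app:cont}

Consider paths $z=(m,a)\in D(\dR^{k+1})$, where $a$ is non-decreasing and $a(0)=0$. For $\delta,K>0$, put $\kappa=\inf\{t:a(t)\ge K\}$ and
\[
\Sigma^\delta z(t)=\sum_{r\le t}\Delta z(r)\,\I\{\Delta a(r)>\delta\},\qquad
z^K(t)=\begin{cases}z(t),&t<\kappa,\\ z(\kappa-),&t\ge\kappa.\end{cases}
\]
We use the same notation for the coordinates of $z$, the clock being understood. Call $K$ \emph{regular} for $a$ if it is not the value of $a$ on an interval of constancy, and differs from $a(r-)$ and $a(r)$ at every jump time $r$.

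\begin{lem}\label{lem:cont}
The following hold for the $\cJ_1$-topology.
\begin{enumerate}
\item[(a)] The map $z\mapsto(z,\Sigma^\delta z)\in D(\dR^{2k+2})$ is continuous at $z$ if no jump of $a$ equals $\delta$.
\item[(b)] The map $z\mapsto z^K$ is continuous at $z$ if $K$ is regular for $a$ and $m$ jumps only when $a$ does.
\item[(c)] The sum in (J) is a bounded functional of $z$. It is continuous at $z$ if $a$ is continuous at $s$ and $t$.
\end{enumerate}
\end{lem}

\begin{proof}
The maps in (a) and (b) commute with homeomorphic changes of time, so we may assume that $z_n\to z$ locally uniformly. On a bounded interval, the jumps of $a_n$ and of $a$ larger than $\delta$ then occur at the same finitely many times, for large $n$. This proves (a).

For (b), if $\kappa=\infty$ then $\kappa_n\to\infty$. If $a$ jumps at $\kappa$, then $a(\kappa-)<K<a(\kappa)$, so $\kappa_n=\kappa$ for large $n$. Otherwise $a<K$ before $\kappa$ and $a>K$ after $\kappa$, so $\kappa_n\to\kappa$, and $z$ is continuous at $\kappa$. In each case $z_n^K\to z^K$ locally uniformly.

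For (c), if $g$ is supported in $[\delta,K]^2$, the sum has at most $K/\delta$ nonzero terms. After a change of time, which replaces $s,t$ by $s_n\to s$, $t_n\to t$, it converges term by term.
\end{proof}

All but countably many $\delta$ are almost surely not the size of a jump of $A$. Each path has only countably many irregular levels, so by Fubini's theorem almost every $K$ is almost surely regular for $A$. From now on, fixed values of $\delta$ and $K$ are taken in these sets.

Since $A_n$ is predictable, the processes
\[
\Sigma^\delta M_n=\I\{\Delta A_n>\delta\}\cdot M_n,\qquad M_n^K=\I\{A_n<K\}\cdot M_n
\]
are locally square integrable martingales. Their compensators are $\Sigma^\delta A_n$ and $A_n^K\le K$.

\section{Tightness}\label{app:tight}

We shall use Lenglart's inequality \citep[Lemma I.3.30]{JS}: if $U\ge0$ is adapted and c\`adl\`ag, $V$ is predictable and non-decreasing with $V(0)=0$, and $EU(T)\le EV(T)$ for all bounded stopping times $T$, then
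\[
P\Bigl\{\sup_{r\le t}U(r)\ge\ve\Bigr\}\le\gamma/\ve+P\{V(t)\ge\gamma\}.
\]
For a limit point $((M,A),Y)$, let $\cF^0_s$ be generated by the values of $(M,X)$ on $\dT\cap(0,s]$, and let $\dF=(\cF_t)$ be the usual augmentation of this filtration.

\begin{thm}\label{thm:tight}
Assume \eqref{eq:standing} and (L). Then $(M_n,A_n)$ is tight in $D(\dR^2)$. For every limit point $((M,A),Y)$ of $((M_n,A_n),Y_n)$, there is a continuous $\dF$-local martingale $C$ with $\br C=A^c$ such that
\begin{equation}\label{eq:decomp}
C+\Sigma^\delta M\to M\quad\text{as }\delta\downarrow0,\text{ locally uniformly in probability.}
\end{equation}
In particular, $M$ jumps only when $A$ does.
\end{thm}

\begin{proof}
\emph{Step 1: a decomposition of $M_n$.}
By Lemma \ref{lem:cont}(a), $(A_n,A_n-\Sigma^\delta A_n)\Jto(A,A-\Sigma^\delta A)$. The limit tends almost surely to $(A,A^c)$ as $\delta\downarrow0$. Since convergence in law is metrizable, there are $\delta_n\downarrow0$ with
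\[
(A_n,A_n-\Sigma^{\delta_n}A_n)\Jto(A,A^c).
\]
Put $C_n=M_n-\Sigma^{\delta_n}M_n$. Its compensator $A_n-\Sigma^{\delta_n}A_n$ is $\cC$-tight, so $C_n$ is $\cJ_1$-tight by Rebolledo's criterion \citep[Theorem VI.4.13]{JS}. As $L_n$ is monotone in $\delta$, (L) gives
\begin{equation}\label{eq:Ldn}
L_n(t,\ve,\delta_n)\Pto0 .
\end{equation}
The number of jumps of $C_n$ of modulus larger than $\ve$ has a compensator bounded by $\ve^{-2}L_n(\cdot,\ve,\delta_n)$. Lenglart's inequality yields $J_t(C_n)\Pto0$, so $C_n$ is $\cC$-tight.

Let $\rho_n^\delta=M_n-C_n-\Sigma^\delta M_n$. When $\delta_n<\delta$, its compensator is $A_n-\br{C_n}-\Sigma^\delta A_n$. Thus, for $t\in\dT$, $\br{\rho_n^\delta}_t$ converges in law to $\sum_{r\le t}\Delta A(r)\I\{\Delta A(r)\le\delta\}$, which tends to $0$ with $\delta$. By Lenglart's inequality,
\begin{equation}\label{eq:rho}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Bigl\{\sup_{r\le t}|\rho_n^\delta(r)|+[\rho_n^\delta]_t>\ve\Bigr\}=0 .
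\end{equation}

\emph{Step 2: tightness.}
The variables $\sup_{r\le t}|M_n(r)|$ are tight, again by Lenglart's inequality. Let $w_t$ be the modulus of continuity on $[0,t]$ and $w'_t$ the Skorohod modulus. If $w'_t(A_n,h)<\delta$, then $[0,t)$ can be divided into intervals $[t_{i-1},t_i)$ on which $A_n$ varies by less than $\delta$, all of length at most $2h$ and, except possibly the last, at least $h$. The process $\Sigma^\delta M_n$ is constant on each of them. Hence, on that event,
\[
w'_t\{(M_n,A_n),h\}\le\delta+w_t(C_n,2h)+2\sup_{r\le t}|\rho_n^\delta(r)| .
\]
Let $n\to\infty$, then $h\downarrow0$, then $\delta\downarrow0$. The tightness criterion of \citet[Theorem VI.3.21]{JS} is satisfied.

\emph{Step 3: the limit points.}
Given a convergent subsequence, extract a further one along which $(M_n,C_n,\br{C_n},A_n)\Jto(M,C,A^c,A)$ jointly with $Y_n\wto Y$, where $C$ is continuous. By Lemma \ref{lem:cont}(a), $\rho_n^\delta\Jto M-C-\Sigma^\delta M$, so \eqref{eq:rho} gives \eqref{eq:decomp}. It follows that $C$ is $\dF$-adapted, and that $M$ is almost surely continuous at each time in $\dT$.

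We claim that the variables $C_n^K(t)^2$ are uniformly integrable. Write $C_n^K=C'_n+C''_n$, where $C''_n$ is the compensated sum of the jumps of modulus larger than $1$. By \eqref{eq:Ldn},
\[
E\,C''_n(t)^2\le E\{L_n(t,1,\delta_n)\wedge K\}\to0 .
\]
The martingale $C'_n$ has jumps bounded by $2$ and compensator bounded by $K$. It is therefore bounded in $L^4$, uniformly in $n$, by the Burkholder--Rosenthal inequality. This proves the claim.

For $s<t$ in $\dT$ and $\psi\in\Psi_s$, the increments over $(s,t]$ of $C_n^K$ and of $(C_n^K)^2-\br{C_n}^K$ are orthogonal to $\psi(M_n,X_n)$. Lemma \ref{lem:cont}(b) and the claim allow us to pass to the limit. By a monotone class argument and right continuity, $C^K$ and $(C^K)^2-(A^c)^K$ are $\dF$-martingales. As $C$ and $A^c$ are continuous, these are the processes $C$ and $C^2-A^c$ stopped at $\kappa$. Finally, $\kappa\to\infty$ as $K\to\infty$.
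\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Identification of the limit}

In this subsection we assume \eqref{eq:standing} and (L), and $(M,X,C)$ is a limit point as in Theorem \ref{thm:tight}.

\begin{lem}\label{lem:imm}
Under (N), $E[\xi\mid\cF_t]=E[\xi\mid\cG_t]$ for all $t$ and all $\xi\in L^1(\cG_\infty)$. Consequently every $\dG$-local martingale is an $\dF$-local martingale.
\end{lem}

\begin{proof}
Let $s\in\dT$ and $\psi\in\Psi_s$. Condition (N) gives
\[
|E[\xi\,\psi(M,X)]|\le E|E[\xi\mid\cG_s]|
\]
for $\xi=\phi(X)$, and by density for all $\xi\in L^1(\cG_\infty)$. Applying this to $\xi-E[\xi\mid\cG_s]$ shows that this variable is orthogonal to every bounded $\cF_s^0$-measurable variable. It is thus orthogonal to every bounded $\cF_t$-measurable variable if $t<s$. Let $s\downarrow t$.
\end{proof}

\begin{lem}\label{lem:ident}
Assume (J), (N) and (R2), and suppose that $\br{C,N}=0$ for every continuous $\dG$-local martingale $N$. Then $(M,X)$ has the law of $(M^\mu,X)$.
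\end{lem}

\begin{proof}
Fix $\delta$. Let $T_0=0$, and let $T_j$ be the time of the $j$th jump of $A$ larger than $\delta$. Put $\zeta(r)=\Delta M(r)/\sqrt{\Delta A(r)}$ at the jumps of $A$. Let $\xi$ be bounded and $\cG_\infty$-measurable, and put $N(t)=E[\xi\mid\cG_t]=E[\xi\mid\cF_t]$.

\emph{Step 1: the jumps.}
For $f,g$ as in (J), the formula
\[
\pi(H)=E\sum_{r>0}H(r)\,g\{\Delta A(r),A(r)\}\,f\{\zeta(r)\}
\]
defines a finite signed measure on the $\dF$-predictable $\sigma$-field. By (J) and Lemma \ref{lem:cont}(c), it vanishes on $\Lambda\times(s,t]$ for $s<t$ in $\dT$ and $\Lambda\in\cF^0_s$. Up to evanescent sets, these rectangles generate the predictable $\sigma$-field on $(0,\infty)$. Hence $\pi=0$.

Take $g$ supported in $(\delta,\infty)\times(0,\infty)$ and $H=\I_\Lambda\I_{(s,\infty)}\I_{(T_{j-1},T_j]}$, with $s\ge0$ and $\Lambda\in\cF_s$. We get
\[
E\bigl[g\{\Delta A(T_j),A(T_j)\}\,f\{\zeta(T_j)\};\ \Lambda\cap\{s<T_j<\infty\}\bigr]=0 .
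\]
The sets $\Lambda\cap\{s<T_j\}$ form a $\pi$-system generating $\cF_{T_j-}$. So, on $\{T_j<\infty\}$, the conditional law of $\zeta(T_j)$ given $\cF_{T_j-}\vee\sigma\{\Delta A(T_j)\}$ is $\mu$. By (R2), $N(T_j)$ is measurable for this $\sigma$-field. Therefore, for bounded $\cF_{T_j-}$-measurable $\chi$,
\[
E[\xi\chi f\{\zeta(T_j)\};T_j<\infty]=E[N(T_j)\chi f\{\zeta(T_j)\};T_j<\infty]=0 .
\]
Thus, on $\{T_j<\infty\}$, $\zeta(T_j)$ has conditional law $\mu$ given $\cF_{T_j-}\vee\cG_\infty$.

\emph{Step 2: the continuous part.}
Split $N-N(0)$ into its continuous and purely discontinuous parts in $\dG$. Both are $\dF$-local martingales. The first is orthogonal to $C$ by assumption. The quadratic variation of the second is purely atomic while $[C]$ is continuous, so their covariation vanishes by the Kunita--Watanabe inequality. Hence $NC^K$ is an $\dF$-local martingale. It is a martingale, since $N$ is bounded and $\sup_t|C^K(t)|\in L^2$. For $s<t$ and bounded $\cF_s$-measurable $\chi$, it follows that
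\[
E[\xi\chi\{C^K(t)-C^K(s)\}]=E[\chi\{N(t)C^K(t)-N(s)C^K(s)\}]=0 .
\]
So $C$ is a continuous local martingale for the filtration $\dH$ given by $\cH_t=\bigcap_{s>t}(\cF_s\vee\cG_\infty)$. Its quadratic variation is still $A^c$, which is $\cH_0$-measurable, as are the $T_j$.

Let $u$ be a deterministic step function with compact support. The $\dH$-local martingale $\exp(i\int_0^\cdot u\,dC+\frac12\int_0^\cdot u^2dA^c)$ is bounded by a finite $\cH_0$-measurable variable. Optional stopping gives
\begin{equation}\label{eq:piece}
E\Bigl[\exp\Bigl(i\int_{T_{j-1}}^{T_j}u\,dC\Bigr)\Bigm|\cH_{T_{j-1}}\Bigr]
=\exp\Bigl(-\frac12\int_{T_{j-1}}^{T_j}u^2\,dA^c\Bigr).
\end{equation}

\emph{Step 3: conclusion.}
Let $C^{(j)}=C(\cdot\wedge T_j)-C(\cdot\wedge T_{j-1})$, and consider the list
\[
C^{(1)},\ \zeta(T_1),\ C^{(2)},\ \zeta(T_2),\ \dots,
\]
which ends with $C^{(j)}$ at the first $j$, if any, for which $T_j=\infty$. The terms preceding $C^{(j)}$ are $\cF_{T_{j-1}}$-measurable. Those preceding $\zeta(T_j)$ are $\cF_{T_j-}$-measurable, because $C$ is continuous. By Step 1 and \eqref{eq:piece}, the terms are independent given $X$, each $\zeta(T_j)$ has law $\mu$, and $C$ has the conditional law of $W\circ A^c$. Hence $(C+\Sigma^\delta M,X)$ has the law of $(W\circ A^c+\Sigma^\delta M^\mu,X)$. Let $\delta\downarrow0$ and use \eqref{eq:decomp}.
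\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

(b) The sequence is tight by Theorem \ref{thm:tight}. Consider a limit point and a continuous $\dG$-local martingale $N$, which is an $\dF$-local martingale by Lemma \ref{lem:imm}. By Lemma \ref{lem:sing}, $d\br N$ and $d\br C=dA^c$ are mutually singular. The Kunita--Watanabe inequality gives $\br{C,N}=0$, and Lemma \ref{lem:ident} identifies the limit.

(a) Assume \eqref{eq:clt} and write $M=M^\mu$. By Lemma \ref{lem:cont}(c), the expectation in (J) converges to the corresponding expectation for $(M,X)$. The latter is zero because, given $X$, the $\eta_j$ with $\theta_j>s$ are independent of the path of $M$ on $[0,s]$.

Next, $\bar\psi=E[\psi(M,X)\mid X]$ is $\cG_s$-measurable and bounded by $1$. So (N) follows from
\begin{equation}\label{eq:Nproof}
E[\phi(X_n)\psi(M_n,X_n)]\to E[\phi(X)\bar\psi]=E\bigl[E\{\phi(X)\mid\cG_s\}\,\bar\psi\bigr].
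\end{equation}

It remains to prove (L), and it is enough to take $t\in\dT$. Lemma \ref{lem:cont}(b) gives $(M_n^K(t),A_n^K(t))\wto(M^K(t),A^K(t))$. Since $A_n^K\le K$ and $\kappa$ is a function of $A$,
\[
E\,M_n^K(t)^2=E\,A_n^K(t)\to E\,A^K(t)=E\,M^K(t)^2 .
\]
Therefore the variables $M_n^K(t)^2$ are uniformly integrable.

The same is true of $[M_n^K]_t$. To see this, split $M_n^K(t)$ according to whether its modulus exceeds a constant $c$, and consider the two martingales closed by these parts. The quadratic variation of the bounded one is bounded in $L^2$ by the Burkholder--Davis--Gundy inequality. That of the other has mean at most $\sup_nE[M_n^K(t)^2;|M_n^K(t)|>c]$, which is small for large $c$.

Let $F_\delta$ be the set of $(m,a)$ such that $|\Delta m(r)|\ge\ve$ and $\Delta a(r)\le\delta$ for some $r\le t$. It is closed in $D(\dR^2)$. The process $M$ has finitely many jumps of modulus at least $\ve$ on $[0,t]$, and $A$ jumps at each of them. Hence
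\[
\limsup_nP\{(M_n,A_n)\in F_\delta\}\le P\{(M,A)\in F_\delta\}\to0\quad\text{as }\delta\downarrow0 .
\]
By the definition of $\nu_n$,
\begin{align*}
E[L_n(t,\ve,\delta);A_n(t)<K]
&\le E\sum_{r\le t}\Delta M^K_n(r)^2\,\I\{|\Delta M_n(r)|>\ve,\ \Delta A_n(r)\le\delta\}\\
&\le E\bigl[[M_n^K]_t;\ (M_n,A_n)\in F_\delta\bigr].
\end{align*}
By uniform integrability, the right side tends to $0$ as $n\to\infty$ and then $\delta\downarrow0$. Since $A_n(t)$ is tight and $K$ is arbitrarily large, (L) follows. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

We work on a space carrying $X$, the variables $W,(\eta_j)$ of \eqref{eq:Mmu}, and a uniform variable $\upsilon$ on $(0,1)$, all independent. Put $\cK=\cG_\infty\vee\sigma(\upsilon)$. We first spend a part $V$ of the clock on a process $N$ whose conditional mean given $X$ is not zero. We also build filtrations $\dG_n$ contained in $\cK$, and locally square integrable $\dG_n$-martingales $N_n$ with compensators $V_n$ that approximate $(N,V)$.

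\emph{Case 1: (R1) fails.}
There is a non-constant continuous $\dG$-local martingale $N'$ with $d\br{N'}=\beta\,dA^c$, where $\beta$ is predictable. Put
\[
N=\beta^{-1/2}\I\{\beta>0\}\cdot N',\qquad V=\br N=\I\{\beta>0\}\cdot A^c .
\]
Then $N$ is a function of $X$ and is not identically zero. Take $\dG_n=\dG$, $(N_n,V_n,Y_n)=(N,V,Y)$ and $h_n=1/n$.

\emph{Case 2: (R2) fails.}
There are a jump time $T$ and a set $\Lambda\in\cG_T$ that does not belong to $\cB=\cG_{T-}\vee\sigma\{\Delta A(T)\}$. Since $\Lambda\cap\{T=\infty\}\in\cG_{T-}$, we may assume $\Lambda\subset\{T<\infty\}$. Let $p=P(\Lambda\mid\cB)$; then $\Lambda\cap\{0<p<1\}$ has positive probability. With $q$ the quantile function of $\mu$, put
\[
\eta=q(p\upsilon)\ \text{ on }\Lambda,\qquad \eta=q\{p+(1-p)\upsilon\}\ \text{ off }\Lambda .
\]
The argument of $q$ is uniform given $\cB$, so $\eta$ has law $\mu$ and is independent of $\cB$. However, $\mu$ is centered and non-degenerate, so on $\Lambda\cap\{0<p<1\}$,
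\[
E[\eta\mid X]=p^{-1}\int_0^pq(v)\,dv<0 .
\]
Set $V=\Delta A(T)\I_{[T,\infty)}$ and $N=\eta\sqrt{\Delta A(T)}\,\I_{[T,\infty)}$.

By Fubini's theorem we can choose $h_n\downarrow0$ such that, almost surely, $A$ does not jump at $T-h_n$. We withhold all information beyond $\cB$ during $[T,T+h_n)$: let $\dG_n$ be the usual augmentation of the filtration
\[
\bigl\{\Gamma\in\cG_t\vee\sigma(\eta):\ \Gamma\cap\{t<T+h_n\}\in\cB\bigr\},\qquad t\ge0 .
\]
From this definition, $T$ is a $\dG_n$-stopping time, $\Delta A(T)$ is $\cG_{n,T}$-measurable, and $\cG_{n,(T+h_n)-}\subset\cB$. Moreover $\cG_{t-h_n}\subset\cG_{n,t}$ for $t\ge h_n$, because $\Gamma\cap\{t-h_n<T\}\in\cG_{T-}$ for $\Gamma\in\cG_{t-h_n}$.

Let $(N_n,V_n)(t)=(N,V)\{(t-h_n)^+\}$. The time $T+h_n$ is predictable, and $\eta$ is independent of its strict past. So $N_n$ is a locally square integrable $\dG_n$-martingale with compensator $V_n$. Let $Y_n(t)$ equal a fixed point of $S$ on $\{T\le t<T+h_n\}$, and $Y(t)$ elsewhere. Then $Y_n$ is $\dG_n$-adapted. Also $Y_n\to Y$ almost surely, since $P(T=t)=0$ for $t\in\dT$.

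\emph{End of the construction, in both cases.}
Let $U=A-V$, and define $Z$ by \eqref{eq:Mmu} with $U$ in place of $A$. Put
\[
(Z_n,U_n)(t)=(Z,U)\{(t-2h_n)^+\},\qquad M_n=N_n+Z_n .
\]
Let $\dF_n$ be the usual augmentation of the filtration generated by $\dG_n$ and $Z_n$. The process $U_n$ is $\dG_n$-predictable, being a $\dG_n$-adapted c\`adl\`ag process delayed by $h_n$.

Given $\cK$, the process $Z_n$ has centered independent increments and variance function $U_n$, and its law on $[0,t]$ is $\cG_{n,t}$-measurable. The last property implies that $\dG_n$-martingales are $\dF_n$-martingales. The first implies that $Z_n$ is a locally square integrable $\dF_n$-martingale with compensator $U_n$, orthogonal to the $\cK$-measurable process $N_n$. Hence $A_n=V_n+U_n$.

The processes $V_n$ and $U_n$ have no common jump, by the choice of $h_n$ in Case 2. So $M_n$ jumps only when $A_n$ does, and each standardized jump has conditional law $\mu$ given the strict past. This gives \eqref{eq:Jpred}, hence (J). The jumps of $A_n$ are delayed jumps of $A$, so
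\[
L_n(t,\ve,\delta)\le\sum_{r\le t}\Delta A(r)\,\I\{\Delta A(r)\le\delta\},
\]
which gives (L).

Almost surely, $(N_n,V_n)\to(N,V)$ and $(Z_n,U_n)\to(Z,U)$ in $D(\dR^2)$. The two limits have no common jump, so $(M_n,A_n)\to(M,A)$ in $D(\dR^2)$, with $M=N+Z$. In particular \eqref{eq:standing} holds. The conditional law given $X$ of the path of $M$ on $[0,s]$ is $\cG_s$-measurable, so (N) follows as in \eqref{eq:Nproof}.

Finally, given $X$, the mean of $M(t)$ equals that of $N(t)$. For some $t$ it is nonzero with positive probability, whereas $M^\mu(t)$ is conditionally centered. So \eqref{eq:clt} fails. \qed

\subsection{Proof of Corollary \ref{cor:RV}}\label{pf:RV}

The clock is continuous by Remark \ref{rem:cont}, and rigid by Proposition \ref{prop:rigid}(c) or (d). By Theorem \ref{thm:main}, \eqref{eq:lind} and (N) together are equivalent to $(M_n,A_n)\Cto(W\circ A,A)$ with $W$ independent of $A$.

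It remains to adjoin $W_n$. By Skorohod's representation theorem, we may assume that this convergence is almost sure and locally uniform. Fix $s_0$. Since $A$ is unbounded, $\tau_n(s_0)$ is eventually bounded by some finite $t$. For $s\le s_0$ we then have $|A_n\circ\tau_n(s)-s|\le J_t(A_n)\to0$. Hence, uniformly on $[0,s_0]$, $A\circ\tau_n(s)\to s$ and $W_n(s)=W\{A\circ\tau_n(s)\}+o(1)\to W(s)$. \qed

\subsection{Proof of Theorem \ref{thm:orth}}\label{pf:orth}

By Theorem \ref{thm:main}(a), we may assume Hypothesis \ref{hyp:main} in both directions. Keep the notation of Appendix \ref{app:tight}, and take a subsequence along which $(M_n,X_n,C_n,B_n)\wto(M,X,C,B)$. By Lemma \ref{lem:imm}, $B$ is an $\dF$-local martingale. For each coordinate $i$,
\[
\bigl|[M_n-C_n,B^i_n]_t\bigr|\le\delta^{-1}A_n(t)\,J_t(M_n)\,J_t(B_n^i)+\bigl([\rho_n^\delta]_t\,[B_n^i]_t\bigr)^{1/2}.
\]
Here $J_t(B^i_n)\Pto0$, while $A_n(t)$, $J_t(M_n)$ and $[B_n^i]_t$ are tight. By \eqref{eq:rho}, the left side tends to $0$ in probability.

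The compensators of $(C_n,B_n)$ are tight, so Lenglart's inequality shows that this sequence is predictably uniformly tight. For such sequences, convergence in law entails joint convergence of the quadratic covariations \citep[Theorem VI.6.26]{JS}. Consequently $[M_n,B_n]_t\wto\br{C,B}_t$ along the subsequence.

If $[M_n,B_n]_t\Pto0$ for all $t$, then $\br{C,B}=0$. So $C$ is orthogonal to every continuous $\dG$-local martingale, and Lemma \ref{lem:ident} gives \eqref{eq:clt}.

Conversely, under \eqref{eq:clt}, $(C,X)$ has the law of $(W\circ A^c,X)$, by \eqref{eq:decomp}. Given $X$, the Riemann sum for $\br{C,B^i}_t$ along a subdivision $(t_l)$ is centered Gaussian, with variance at most $A(t)\max_l|B^i(t_l)-B^i(t_{l-1})|^2$. This tends to $0$ with the mesh. So $\br{C,B}=0$ for every limit point, and $[M_n,B_n]_t\Pto0$. \qed

\subsection{Proof of Proposition \ref{prop:check}}\label{pf:check}

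(a) Let $g$ be supported in $(\delta,K]^2$. The sum in (J) involves only the times $T=T_{n,j}^\delta$ with $j\le K/\delta$. Since $A_n$ is predictable, the bounded variable
\[
\psi(M_n,X_n)\,\I\{s<T\le t\}\,g\{\Delta A_n(T),A_n(T)\}
\]
is $\cF_{n,T-}$-measurable. Condition each term on $\cF_{n,T-}$ and use bounded convergence.

(b) By Theorem \ref{thm:tight}, it suffices to argue along convergent subsequences. Condition \eqref{eq:incr} then says that $Z(t)-Z(s)$ is independent of $\cF^0_s$ for all $s<t$ in $\dT$. This follows from (N) by Lemma \ref{lem:imm}.

Conversely, if it holds, induction shows that the increments of $Z$ after $s$ are jointly independent of $\cF_s^0$. Since $\phi(X)$ is a function of $Z$, we get $E[\phi(X)\mid\cF^0_s]=E[\phi(X)\mid Z(r),r\le s]$. The $L^1$-norm of this variable is at most $E|E[\phi(X)\mid\cG_s]|$, which gives (N).

(c) Conditioning on the larger filtration at time $s$, we obtain
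\[
E[\phi(X_n)\psi(M_n,X_n)]=E\bigl[E\{\phi(X)\mid\cG_s\}\,\psi(M_n,X_n)\bigr]+o(1),
\]
and (N) follows. \qed

\end{document}
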